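\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Minimax limits for robust tests of the stress effect under cyclic stress, interval monitoring and an unknown lifetime distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cyclic-stress accelerated life test with interval monitoring, $K$ units are divided among $R$ stress conditions with a common floor, and failures are counted at $L$ inspections. The robust tests available for this experiment guard against anomalous counts, but take the log-normal form of the lifetimes as known. This paper determines how far any test can go in guarding against both kinds of error. The level must hold under a contamination proportion $\eps$ and for every baseline distribution function whose $\nu$-th derivative obeys a given bound. Power is required at contaminated log-normal alternatives, and one design must serve all null values of the stress slope in a compact interval away from zero. For $\eps\ge K^{-1/2}$, $R\ge2$ and $L>\max(\nu,2)$, the smallest detectable change in the slope, over all designs and tests, has order
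\[
\eps+\Big(\frac{\eps}{RL^2}\Big)^{\nu/(\nu+1)}+\frac{(\eps R)^{1-1/\nu}}{R^2L^2}.
\]
The formula with $\nu=1$ also holds for an arbitrary continuous baseline. For fixed $R$ the order is found for every $\eps\ge0$. The bound is attained by arranging inspection times and stress ceilings like the scales of a vernier. For two conditions and a logarithmic acceleration factor known within a factor of two, we also find the schedule that exactly minimizes the ambiguity left by unlimited clean data. An air-conditioner evaporator experiment illustrates this last result.
\end{abstract}

\noindent\textbf{Keywords:} Accelerated life testing; Cyclic-stress loading; Interval monitoring; Contamination; Minimax testing; Partial identification; Optimal design.\\[2pt]
\textbf{MSC 2020:} 62G10, 62G35, 62C20, 62K05, 62N05

\section{Introduction}

An accelerated life test (ALT) is useful only to the extent that it reveals how lifetime changes with stress. In the usual log-linear models this change is governed by one slope parameter, on which every extrapolation to normal use depends \citep{nelson1990}. When the product works under alternating loads, it is natural to accelerate it with a stress that moves periodically between a floor and a ceiling. \cite{kim2021} obtained optimal plans for such cyclic-stress ALTs (CyALTs) under log-normal lifetimes. \cite{jaenada2026a} treated CyALTs in which failures are only counted at scheduled inspections, and proposed estimators based on the density power divergence. From these estimators, \cite{jaenada2026b} built Wald-type and Rao-type tests, and showed numerically that their level resists contamination better than that of the classical tests. They listed other lifetime distributions as a direction for further work.

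A test on the slope can be misled by a few anomalous units, and also by a small error in the lifetime distribution shared by all units. With exact failure times, one can compare the stress groups by ranks and so dispense with a parametric distribution. With interval monitoring this becomes harder. Acceleration rescales time, so the same inspections probe the common distribution at different points in different groups. A slight deformation of that distribution may then imitate a change of slope. It is therefore natural to ask how much protection a test can offer against both errors, and how many inspections and stress conditions are needed to obtain it.

Distribution-free methods for ALTs have a long history. \cite{bai1996} proposed a nonparametric estimator for constant-stress tests under intermittent inspection, and \cite{coolen2021} used the log-rank test to obtain a set of values for the link parameter. In econometrics it is well known that an index coefficient is in general only partially identified when the link is unknown and the regressors are discrete; see \cite{manski1988}, \cite{horowitz2009} and, for recent work on estimating the identified set, \cite{khan2026}. \cite{tang2012} studied how the fineness of an inspection grid affects inference on a distribution function from current status data. To our knowledge, the best accuracy for the slope over all designs with given numbers of conditions and inspections has not been determined, with or without contamination, even under constant stress.

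In this paper we determine that accuracy up to constants. The result is uniform in the number $R$ of conditions when the contamination proportion $\eps$ is at least $K^{-1/2}$, where $K$ is the sample size, and it covers all $\eps$ when $R$ is fixed. It concerns designs that must serve every null value in an interval, as is needed for a confidence set. For $\eps\ge K^{-1/2}$ and a baseline of smoothness $\nu$, not knowing the baseline costs only a constant factor exactly when $RL^2$ is at least of order $\eps^{-1/\nu}$, where $L$ is the number of inspections. In particular, with two conditions, clean data and an arbitrary continuous baseline, order $K^{1/4}$ inspections are necessary and sufficient for accuracy of order $K^{-1/2}$. The square on $L$ has to be earned by the design. With inspections equally spaced over a fixed range of log-time, the necessary condition involves $RL$ in place of $RL^2$.

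Several ingredients are borrowed. That $L$ marks can realize of order $L^2$ consecutive differences is the principle of difference bases \citep{leech1956} and nested sensor arrays \citep{pal2010}. That unusually close pairs of design points remove an unknown smooth function is familiar from variance estimation in regression \citep{shen2020}. The use of overlapping contamination neighbourhoods for lower bounds is standard \citep{huber1965,chen2018}. Our contributions are a deformation of the baseline that yields a sharp lower bound for every design, and a design that spreads its close pairs over many disjoint groups, so that contamination concentrated in a few groups cannot spoil them all. The design works for the nonlinear stress response produced by cyclic loading.

The rest of the paper proceeds as follows. Section~\ref{sec:model} describes the model, and Section~\ref{sec:testing} formulates the testing problem and states the main theorems. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower bounds and the tests that attain them. Section~\ref{sec:two} gives the exact result for two conditions, which Section~\ref{sec:data} applies to the evaporator experiment. Section~\ref{sec:conclusion} contains some final remarks. Proofs are collected in Appendix~\ref{app}.

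\section{Model, assumptions and contamination}\label{sec:model}

\subsection{Designs for a CyALT}

As in \cite{jaenada2026b}, all conditions have the same standardized floor $s_F\in[0,1)$ and spend the same fraction $\tau\in(0,1]$ of a cycle at their ceiling. The value $\tau=1$ gives a constant-stress test. A \emph{design} $\xi$ consists of
\begin{itemize}
\item at most $R$ distinct ceilings $s_i\in(s_F,1]$;
\item positive integers $K_i$ with sum $K$, the sizes of the groups, with $\pi_i=K_i/K$;
\item at most $L$ inspection times $0<IT_1<IT_2<\cdots$, common to all groups.
\end{itemize}
Time is treated as continuous. For each group we observe the number of failures in every inspection interval and the number of survivors at the last inspection.

\subsection{Model assumptions}

Let $\alpha_1<0$ be the slope of the log-linear life--stress relationship, and write $a=-\alpha_1$. We assume $a\in A=[a_-,a_+]$ with $0<a_-<a_+$, and put $|A|=a_+-a_-$. Under the cumulative exposure model, the lifetime distribution function in group $i$ is
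\begin{equation}\label{eq:model}
F_i(t)=G\big(\ln t+m(a,s_i)\big),\qquad m(a,s)=\ln\big(\tau e^{as}+(1-\tau)e^{as_F}\big).
\end{equation}
We call the distribution function $G$ the \emph{baseline}, and denote by $\mathbf p_i(a,G)$ the resulting vector of cell probabilities. The model of \cite{jaenada2026b} is the case $G(y)=\Phi((y-\alpha_0)/\sigma)$. Let $\N$ be the set of these baselines with $(\alpha_0,\sigma)$ in a fixed nonempty compact subset of $\mathbb R\times(0,\infty)$.

The level of a test will be required to hold over a class $\G\supset\N$ of one of two kinds.
\begin{itemize}
\item For an integer $\nu\ge1$, $\G_\nu$ is the class of $\nu$ times continuously differentiable distribution functions with $\|G^{(\nu)}\|_\infty\le M$. Here $M>\sup_{G\in\N}\|G^{(\nu)}\|_\infty$ is fixed.
\item $\G_c$ is the class of all continuous distribution functions. For this class we set $\nu=1$ in all formulas.
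\end{itemize}

We need only the following properties of $m$, valid for $a\in A$ and $s\in[s_F,1]$:
\begin{equation}\label{eq:m}
0\le\partial_a m\le1,\qquad \lambda\le\partial_s m\le a_+,\qquad \tau\le\partial_a\partial_s m\le\kappa,
\end{equation}
where $\lambda=\tau a_-$ and $\kappa=1+a_+$. To check them, let $\varpi=\tau e^{as-m(a,s)}\in[\tau,1]$. Then $\partial_am=s_F+(s-s_F)\varpi$, $\partial_sm=a\varpi$ and $\partial_a\partial_sm=\varpi+a(s-s_F)\varpi(1-\varpi)$.

\subsection{Contamination}

The count vectors of the groups are independent, and that of group $i$ is multinomial with $K_i$ trials and probability vector
\begin{equation}\label{eq:cont}
(1-\eps_i)\,\mathbf p_i(a,G)+\eps_i\,\mathbf q_i,\qquad 0\le\eps_i\le1,\qquad\sum_i\pi_i\eps_i\le\eps .
\end{equation}
The probability vectors $\mathbf q_i$ are arbitrary. Thus $\eps\in[0,1]$ bounds the expected proportion of anomalous units in the whole experiment. These units may be concentrated in one group, as they are in the simulations of \cite{jaenada2026b}. We write $\Pc(a,G)$ for the set of laws of the data allowed by \eqref{eq:cont}, and put $\eps_K=\max(\eps,K^{-1/2})$.

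Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $s_F,\tau,A,\N,\nu,M$ and the level $\gamma$ introduced below. They may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Testing the stress effect with an unknown baseline}\label{sec:testing}

For $a_0\in A$ we consider the composite hypothesis
\[
H_0:a=a_0\quad\text{vs}\quad H_1:a\ne a_0,\qquad\text{with $G$ unknown}.
\]
For log-normal $G$, this is the hypothesis $H_0^{(4b)}$ of \cite{jaenada2026b}. Fix $\gamma\in(0,1/2)$.

\begin{definition}\label{def:res}
The resolution $\rho(\xi,a_0)$ is the infimum of the numbers $\delta>0$ for which some test, possibly randomized, rejects
\begin{itemize}
\item[(i)] with probability at most $\gamma$ under every law in $\Pc(a_0,G)$, for every $G\in\G$; and
\item[(ii)] with probability at least $1-\gamma$ under every law in $\Pc(a,G)$, for every $G\in\N$ and every $a\in A$ with $|a-a_0|\ge\delta$.
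\end{itemize}
The minimax resolution is $\rho^*=\inf_\xi\sup_{a_0\in A}\rho(\xi,a_0)$.
\end{definition}

The design may depend on $R,L,K,\eps$ and the fixed constants, but not on $a_0$. This is the situation of an experimenter who wants a confidence set for the slope, since such a set amounts to a test of every $a_0$ from the same data. Define
\begin{equation}\label{eq:rate}
\Psi=\eps+\Big(\frac{\eps}{RL^2}\Big)^{\nu/(\nu+1)}+\frac{(\eps R)^{1-1/\nu}}{R^2L^2}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\G$ be $\G_\nu$ or $\G_c$. For all $R\ge2$, $L>\max(\nu,2)$, $K\ge R$ and $K^{-1/2}\le\eps\le1$, we have $\rho^*\asymp\Psi$.
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper} below.
\end{proof}

The range of $\eps$ includes fixed contamination as well as neighbourhoods shrinking at rate $K^{-1/2}$. When the number of conditions is fixed, no restriction on $\eps$ is needed.

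\begin{theorem}\label{thm:fixedR}
Let $\G$ be $\G_\nu$ or $\G_c$, and fix $R\ge2$. For all $L>\max(\nu,2)$, $K\ge R$ and $0\le\eps\le1$,
\[
\rho^*\asymp\eps_K+\frac{\eps_K^{1-1/\nu}}{L^2},
\]
with constants that may also depend on $R$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}\label{rem:threshold}
Even if the baseline is known, no test has resolution of smaller order than $\eps_K$ (see the proof of Lemma~\ref{lem:param}). In Theorem~\ref{thm:main} this order is reached if and only if $RL^2\eps^{1/\nu}$ stays bounded away from zero. Indeed, the second and third terms of \eqref{eq:rate}, divided by $\eps$, equal $(RL^2\eps^{1/\nu})^{-\nu/(\nu+1)}$ and $R^{-1/\nu}(RL^2\eps^{1/\nu})^{-1}$. For fixed $R$ and clean data, Theorem~\ref{thm:fixedR} shows that order $K^{1/(4\nu)}$ inspections are necessary and sufficient.
\end{remark}

\section{Lower bounds}\label{sec:lower}

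\subsection{Arbitrary designs}

By \eqref{eq:model}, the data depend on the baseline only through its values at the points
\[
y_{ij}(a)=\ln IT_j+m(a,s_i).
\]
Changing $a$ by $\delta$ moves the points of different groups by different amounts. A smooth deformation of the baseline can absorb this movement, except where points of different groups lie within a distance $u\asymp\delta^{1/\nu}$. For a typical $a_0$, a group has at most of order $uRL^2$ such encounters with groups whose ceilings are far from its own. The discrepancy that remains can be hidden by contamination of order $\delta uRL^2$. Equating this to $\eps$ gives the second term of \eqref{eq:rate}. The next theorem makes the argument rigorous for all designs, however their ceilings and inspections are clustered.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$. For every design $\xi$, the inequality $\rho(\xi,a_0)\ge c\Psi$ holds for all $a_0$ in a subset of $A$ of measure at least $|A|/2$.
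\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

When $\nu=1$, the third term of \eqref{eq:rate} is present without any contamination.

\begin{proposition}\label{prop:exact}
Let $\nu=1$. For every design there is a subset of $A$, of measure at least $|A|/2$ and not depending on the group sizes, with the following property. If $a_0$ belongs to it, $0<\delta\le c/(RL)^2$ and $G_1\in\N$, then $a_0+\delta\in A$ and some $G_0\in\G$ satisfies
\[
\|G_0-G_1\|_\infty\le C\delta\qquad\text{and}\qquad\mathbf p_i(a_0,G_0)=\mathbf p_i(a_0+\delta,G_1)\ \text{ for all }i.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
Keep the ceilings and inspection times fixed and let $K\to\infty$. Any test that is consistent against log-normal alternatives then rejects the true hypothesis $a=a_0$ under $G_0$ with probability tending to one, although $G_0$ may be arbitrarily close to $G_1$. This applies to the tests of \cite{jaenada2026b} wherever they are consistent, whatever the tuning parameter. A goodness-of-fit test gives no warning, because the counts follow a log-normal model exactly.
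\end{remark}

\subsection{Geometric inspection schedules}

\begin{proposition}\label{prop:geom}
Let $0<\eps\le1$, and suppose that all $\ln IT_j$ belong to an arithmetic progression of step $d\in(0,1]$. Then $\rho(\xi,a_0)\ge c(\eps d/R)^{\nu/(\nu+1)}$ for all $a_0$ in a subset of $A$ of measure at least $|A|/2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

If $L$ inspections are equally spaced over a fixed range of log-time, then $d$ has order $1/L$, and resolution of order $\eps$ requires $RL\ge c\eps^{-1/\nu}$. For fixed $R$, such a schedule needs at least the square of the number of inspections found in Remark~\ref{rem:threshold}, up to a constant.

\section{Vernier designs and rate-optimal tests}\label{sec:upper}

\subsection{The design}

Let $r=\max(\nu,2)$, and assume $R\ge2$, $L\ge r+1$ and $K\ge R$. Put
\[
n=\Big\lfloor\frac R2\Big\rfloor,\quad \ell=\Big\lfloor\frac L{r+1}\Big\rfloor,\quad s_*=\frac{1+s_F}2,\quad h_0=\frac{(1-s_F)\lambda^2}{10a_+^2},\quad J_0=\max\Big\{1,\Big\lfloor\frac{\lambda^2n}{3a_+^2}\Big\rfloor\Big\}.
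\]
The design has $n$ high and $n$ low ceilings, and two tuning parameters. The first, $h\in(0,h_0]$, is the distance between the high and the low ceilings. The second, $J\in\{1,\dots,J_0\}$, is the number of pairs of groups that will be compared. Set
\begin{equation}\label{eq:steps}
w=\frac{2a_+h}{\ell^2},\qquad V=\frac{3w}{2\lambda n},\qquad v=\frac{Ja_+V}{\lambda n},\qquad u=a_+v=\frac{3a_+^3}{\lambda^2}\,\frac{Jh}{n^2\ell^2}.
\end{equation}

\begin{definition}
The vernier design $\xi(J,h)$ has the ceilings
\[
s_i^+=s_*+h+iV,\qquad s_k^-=s_*-kv,\qquad 0\le i,k<n,
\]
with at least $\lfloor K/(2n)\rfloor$ units at each. The logarithms of its inspection times form the set
\[
\{jw:\ 0\le j<\ell\}\ \cup\ \{j'\ell w-lu:\ 1\le j'\le\ell,\ 0\le l<r\}.
\]
\end{definition}

There are at most $(r+1)\ell\le L$ inspections. Both $h+nV$ and $nv$ are at most $4a_+^2h/\lambda^2<(1-s_F)/2$. Hence the ceilings lie in $(s_F,1)$, and so do the auxiliary values $s_n^+$ and $s_n^-$. Multiplying all inspection times by a fixed number only changes the constants below, so in practice the schedule would be centred where failures are frequent.

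The next lemma says that, whatever the null value, $J$ disjoint pairs of groups are inspected at almost the same cumulative exposure.

\begin{lemma}\label{lem:match}
For every $a_0\in A$ there are $x=jw$ and $z=j'\ell w$, with $0\le j<\ell$ and $1\le j'\le\ell$, distinct indices $i_1,\dots,i_J$ and distinct indices $k_1,\dots,k_J$ in $\{0,\dots,n-1\}$, such that
\[
0\le\big[z+m(a_0,s^-_{k_b})\big]-\big[x+m(a_0,s^+_{i_b})\big]<u,\qquad b=1,\dots,J.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{The tests}

Given $a_0$, take the times and groups of Lemma~\ref{lem:match} and write
\[
y_b=x+m(a_0,s^+_{i_b}),\qquad z_{bl}=z-lu+m(a_0,s^-_{k_b}),\qquad 0\le l<r,
\]
so that $z_{b1}<y_b\le z_{b0}$. Let $X_b$ be the observed proportion of the high group $i_b$ that has failed by time $e^x$. Let $Y_{bl}$ be the observed proportion of the low group $k_b$ that has failed by time $e^{z-lu}$. Put $\eta=C_1n\eps/J$, where $C_1$ depends only on $\nu$ and $\gamma$ and is fixed in \eqref{eq:dev} below.

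\begin{definition}\label{def:test}
If $\nu=1$, the vernier test rejects $H_0$ when
\[
S_0=\frac1J\sum_{b=1}^J(X_b-Y_{b0})>\eta\qquad\text{or}\qquad S_1=\frac1J\sum_{b=1}^J(X_b-Y_{b1})<-\eta .
\]
If $\nu\ge2$, let $c_{b0},\dots,c_{b,\nu-1}$ be the Lagrange weights for interpolation at $y_b$ from the nodes $z_{b0},\dots,z_{b,\nu-1}$. The vernier test rejects $H_0$ when $|S|>Mu^\nu+\eta$, where
\[
S=\frac1J\sum_{b=1}^J\Big(X_b-\sum_{l=0}^{\nu-1}c_{bl}Y_{bl}\Big).
\]
\end{definition}

Increasing $J$ dilutes the effect of a contaminated group, but coarsens the alignment $u$. Decreasing $h$ refines the alignment, but weakens the effect of the slope. Balancing these effects gives the following finite-sample result.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, there are $J$ and $h$ such that, for every $a_0\in A$, the vernier test under $\xi(J,h)$ satisfies (i) and (ii) of Definition~\ref{def:res} with $\delta=C\Psi$.
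\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The proof uses log-normality of the alternative only through $G\in\G_\nu$ and a positive lower bound for $G'$ on a fixed bounded interval. The same power guarantee therefore holds for any other baseline with these two properties.

\section{Exact optimal schedules for two stress conditions}\label{sec:two}

Let $R=2$, with given ceilings $s_1<s_2$. The logarithm of the acceleration factor,
\[
\Delta(a)=m(a,s_2)-m(a,s_1),
\]
is positive and strictly increasing on $A$ by \eqref{eq:m}. Let $B=[B_-,B_+]$ be its range. We define the \emph{ambiguity} of a schedule as the supremum of $|\Delta(a)-\Delta(a')|$ over all $a,a'\in A$ for which there are $G_0\in\G_c$ and $G_1\in\N$ with $\mathbf p_i(a,G_0)=\mathbf p_i(a',G_1)$, $i=1,2$. It measures the uncertainty that remains with unlimited clean data.

\begin{theorem}\label{thm:two}
The ambiguity of a schedule is the length of the longest piece into which the numbers $\ln(IT_k/IT_j)$ cut the interval $B$. If $B_+\le2B_-$, its minimum over all schedules with $L\ge2$ inspections is
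\[
\omega=\frac{B_+-B_-}{\lfloor L^2/4\rfloor+1}.
\]
For any real $x_0$, the minimum is attained by the logarithmic inspection times
\[
x_0-j\omega\quad(0\le j<\lfloor L/2\rfloor),\qquad x_0+B_-+\big(k\lfloor L/2\rfloor+1\big)\omega\quad(0\le k<\lceil L/2\rceil).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Application to the air-conditioner evaporator experiment}\label{sec:data}

The evaporator design in \cite{jaenada2026b} has $s_F=0.3$, $\tau=0.5$, ceilings $0.7$ and $1$, and the six inspection times in the first row of Table~\ref{tab}. Its acceleration factor is
\[
e^{\Delta(a)}=\frac{1+e^{0.7a}}{1+e^{0.4a}},
\]
which is about $1.229$ at the pilot value $a=1.0684$. The nearest ratios of inspection times on either side are $60/50=1.2$ and $45/35\approx1.286$. Suppose that the pilot log-normal model is true. By the proof of Theorem~\ref{thm:two}, every factor strictly between these two ratios gives exactly the same cell probabilities with some continuous baseline. In terms of the slope, this is approximately the range $-1.26<\alpha_1<-0.97$, and no number of units can narrow it.

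For illustration, suppose that the factor is known beforehand to lie in $[1.15,1.30]$, so that $B_+\le2B_-$. Table~\ref{tab} shows that the optimal schedule reduces the ambiguity by a factor of about $5.6$, again with six inspections. This schedule is optimal for that criterion only. It may be less suitable for estimating $\sigma$, and the gain is realized only when sampling error and contamination are small enough.

\begin{table}[htbp]
\centering\small
\caption{Ambiguity of the logarithmic acceleration factor when the factor lies in $[1.15,1.30]$.}\label{tab}
\begin{tabular}{llc}
\toprule
Schedule & Inspection times (thousands of cycles) & Ambiguity\\
\midrule
Original & 25, 35, 45, 50, 60, 65 & $\ln(15/14)\approx0.0690$\\
Theorem~\ref{thm:two} (rounded) & 43.91, 44.45, 45.00, 52.39, 54.35, 56.39 & $\frac1{10}\ln(26/23)\approx0.0123$\\
\bottomrule
\end{tabular}
\end{table}

This ambiguity does not affect the hypothesis $\alpha_1=0$, under which all groups are aligned at every inspection. More generally, if a single null value $a_0$ is known at the planning stage, one can schedule two inspections with $\ln(IT_k/IT_j)=\Delta(a_0)$. Then $F_2(IT_j)=F_1(IT_k)$ under $H_0$ for every baseline, and the problem reduces to comparing two proportions.

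\section{Concluding remarks}\label{sec:conclusion}

We have found the best resolution for the stress slope in an interval-monitored CyALT when a single design must support tests of all null values, valid under both contamination and an unknown baseline. The resolution is governed by near coincidences of cumulative exposure between groups. For this reason, the threshold for the parametric order involves the square of the number of inspections. It involves only the first power of the number of conditions, since smaller groups are cheaper to corrupt.

One regime is not settled. When $R$ grows and $\eps$ is of smaller order than $K^{-1/2}$, Theorem~\ref{thm:lower} still applies for $\eps>0$, and Theorem~\ref{thm:upper} applies with $\eps_K$ in place of $\eps$, but the two bounds need not match. In addition, our tests use the values of $\eps$, $\nu$ and $M$, and we have not optimized their constants. Sequentially chosen inspection times are not covered by the lower bounds and deserve a separate study.

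\appendix
\section{Proofs}\label{app}

\subsection*{Notation and auxiliary results}

Put $N=RL$ and $A'=[a_-,a_+-|A|/4]$. We index the points $y_{ij}$ by $p=(i,j)$, and write $s_p=s_i$ and $\pi_p=\pi_i$. For $a_0\in A'$ and $0<\delta\le|A|/4$, let
\[
e_p=e_i=m(a_0+\delta,s_i)-m(a_0,s_i).
\]
Then $y_p(a_0+\delta)=y_p(a_0)+e_p$, and \eqref{eq:m} gives
\begin{equation}\label{eq:e}
0\le e_p\le\delta,\qquad|e_p-e_{p'}|\le\kappa\delta|s_p-s_{p'}|.
\end{equation}
In all the lower bounds, $\delta$ is a small constant times a number not exceeding one, so the requirement $\delta\le|A|/4$ can always be met. Total variation distance is denoted by $\mathrm{TV}$.

\begin{lemma}\label{lem:twopoint}
Let $G_0\in\G$ and $G_1\in\N$. Then $\rho(\xi,a_0)\ge\delta$ in each of the following cases.
\begin{itemize}
\item[(a)] $\sum_i\pi_it_i\le\eps$, where $t_i=\mathrm{TV}\big(\mathbf p_i(a_0,G_0),\mathbf p_i(a_0+\delta,G_1)\big)$.
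\item[(b)] There are numbers $\tilde e_i$ with $G_0(y_{ij}(a_0))=G_1(y_{ij}(a_0)+\tilde e_i)$ for all $i,j$ and $\max_i|\tilde e_i-e_i|\le cK^{-1/2}$, where $c$ is a sufficiently small constant.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take the coordinatewise maximum of the two vectors and divide it by $1+t_i$. The result is a contamination of each of them with proportion $t_i/(1+t_i)\le t_i$. Thus $\Pc(a_0,G_0)$ and $\Pc(a_0+\delta,G_1)$ have a common element, under which no test can satisfy both (i) and (ii) of Definition~\ref{def:res}.

(b) Both uncontaminated laws arise by grouping normal samples of variance $\sigma^2$, whose means in group $i$ differ by $|\tilde e_i-e_i|$. Their Kullback--Leibler divergence is therefore at most $c^2/(2\sigma^2)$. By Pinsker's inequality their total variation distance is less than $1-2\gamma$ for small $c$, which is incompatible with (i) and (ii).
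\end{proof}

\begin{lemma}\label{lem:param}
For every design and every $a_0\in A'$, we have $\rho(\xi,a_0)\ge c\eps_K$.
\end{lemma}

\begin{proof}
Take $G_0=G_1\in\N$ and $\delta=c\eps_K$. The underlying normal means differ by $e_i\le\delta$, so $t_i\le C\delta$. If $\eps_K=\eps$, apply Lemma~\ref{lem:twopoint}(a). Otherwise apply Lemma~\ref{lem:twopoint}(b) with $\tilde e_i=0$.
\end{proof}

The next lemma constructs the deformed baseline. In its statement, the $y_p$ and $e_p$ are arbitrary numbers.

\begin{lemma}\label{lem:deform}
There is a constant $c_0>0$ with the following property. Let $\{y_p\}$ be a nonempty set of distinct real numbers without accumulation points, let $e_p\in[0,\delta]$, and let $u\in(0,1]$. Suppose that
\[
\text{(a)}\quad\delta\le c_0u^\nu,\qquad\text{or}\qquad\text{(b)}\quad|e_p-e_{p'}|\le c_0u^{\nu-1}|y_p-y_{p'}|\ \text{ for all }p,p'.
\]
Then there is a smooth function $g:\mathbb R\to[0,\delta]$ such that
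\begin{equation}\label{eq:g}
|g(y_p)-e_p|\le\max\big\{|e_p-e_{p'}|:\ |y_p-y_{p'}|\le3u\big\}\qquad\text{for all }p,
\end{equation}
and $G_0(y)=G_1(y+g(y))$ belongs to $\G$ for every $G_1\in\N$. If the points and their labels $e_p$ are invariant under a translation, so is $g$.
\end{lemma}

\begin{proof}
Define a continuous function $f$ with $f(y_p)=e_p$ as follows. On each gap between consecutive points, $f$ is constant on the first and last thirds and linear on the middle third. Beyond an extreme point, if there is one, $f$ is constant. Fix a smooth probability density $\chi$ supported on $[-1,1]$, and let $g$ be the convolution of $f$ with $u^{-1}\chi(\cdot/u)$. Then $0\le g\le\delta$, and the invariance claim is clear.

Suppose $y_p\le y\le y_p+u$, and let $y_{p'}$ be the last point not exceeding $y$. Then $y_p\le y_{p'}\le y$. If $y_{p'}$ is the largest point, or if $y$ lies in the first third of the next gap, then $f(y)=e_{p'}$. Otherwise the next point satisfies $y_{p''}-y_{p'}\le3(y-y_{p'})$, so $y_{p''}-y_p\le3u$, and $f(y)$ lies between $e_{p'}$ and $e_{p''}$. The case $y_p-u\le y\le y_p$ is symmetric. Hence, on $[y_p-u,y_p+u]$, every value of $f$ is a convex combination of labels of points within $3u$ of $y_p$. This proves \eqref{eq:g}.

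Let $1\le j\le\nu$. Under (a), $\|g^{(j)}\|_\infty\le\delta u^{-j}\|\chi^{(j)}\|_1\le Cc_0$. Under (b), $f$ has Lipschitz constant at most $3c_0u^{\nu-1}$, so $\|g^{(j)}\|_\infty\le3c_0u^{\nu-j}\|\chi^{(j-1)}\|_1\le Cc_0$. For small $c_0$, the map $y\mapsto y+g(y)$ is therefore an increasing bijection of $\mathbb R$, and $G_0$ is a smooth distribution function. By the chain rule, $G_0^{(\nu)}$ equals $G_1^{(\nu)}(y+g)(1+g')^\nu$ plus finitely many products, each containing a factor $g^{(j)}$ with $2\le j\le\nu$. The other factors are bounded uniformly over $\N$. Thus $\|G_0^{(\nu)}\|_\infty\le\|G_1^{(\nu)}\|_\infty+Cc_0$, which is at most $M$ for small $c_0$. This last step is not needed for $\G_c$.
\end{proof}

\begin{lemma}\label{lem:typical}
Let $\Lambda=N^2\max\{1,16/(\tau|A|)\}$, and let $E$ be the set of $a_0\in A'$ such that
\begin{equation}\label{eq:sep}
|s_p-s_{p'}|\le\Lambda\,|y_p(a_0)-y_{p'}(a_0)|\qquad\text{for all }p,p'.
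\end{equation}
For $a_0\in E$ the points $y_p(a_0)$ are distinct. For every $u>0$ there is a set $E_u\subset E$, of measure at least $|A|/2$, on which
\begin{equation}\label{eq:Z}
Z(a_0):=\sum_p\pi_p\sum_{p'}|s_p-s_{p'}|\,\mathbf 1\big\{|y_p(a_0)-y_{p'}(a_0)|\le3u\big\}\le CuRL^2.
\end{equation}
\end{lemma}

\begin{proof}
Points of the same group are always distinct, and \eqref{eq:sep} separates points of different groups. Now let $a_0$ be uniform on $A$. For $s\neq s'$, the function $m(\cdot,s)-m(\cdot,s')$ is monotone, with derivative at least $\tau|s-s'|$ in absolute value. Hence, for all real $x$ and $t>0$,
\begin{equation}\label{eq:small}
\Pr\big(|m(a_0,s)-m(a_0,s')-x|\le t\big)\le\frac{2t}{\tau|A|\,|s-s'|}.
\end{equation}
Each of the at most $N^2/2$ unordered pairs thus violates \eqref{eq:sep} with probability at most $1/(8N^2)$. So \eqref{eq:sep} fails with probability at most $1/16$. Since $\sum_p\pi_p\le L$, \eqref{eq:small} also shows that the mean of $Z$ is at most $6uLN/(\tau|A|)$. By Markov's inequality, $Z$ exceeds $16$ times this bound with probability at most $1/16$. Finally, $a_0\in A'$ with probability $3/4$, and $3/4-1/8\ge1/2$.
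\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

It suffices to bound $\rho(\xi,a_0)$ below by a constant times the largest term of \eqref{eq:rate}. If this is the first term, use Lemma~\ref{lem:param}. The ratio of the third term to the second is $(\eps RN^{2\nu})^{-1/(\nu(\nu+1))}$. Accordingly, for a small constant $c_1$, choose
\[
\begin{array}{lll}
u=\big(\eps/(RL^2)\big)^{1/(\nu+1)},&\quad\delta=c_1u^\nu,&\quad\text{if }\eps R>N^{-2\nu},\\[4pt]
u=(\eps R)^{1/\nu},&\quad\delta=c_1u^{\nu-1}/N^2,&\quad\text{if }\eps R\le N^{-2\nu}.
\end{array}
\]
In both cases $u\le1$, the number $\delta$ is $c_1$ times the larger of the last two terms of \eqref{eq:rate}, and
\begin{equation}\label{eq:budget}
\delta uRL^2=c_1\eps.
\end{equation}

Take $a_0\in E_u$ and $G_1\in\N$, and write $y_p=y_p(a_0)$. In the first case, condition (a) of Lemma~\ref{lem:deform} holds for $c_1\le c_0$. In the second, \eqref{eq:e} and \eqref{eq:sep} give
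\[
|e_p-e_{p'}|\le\kappa\delta\Lambda|y_p-y_{p'}|\le Cc_1u^{\nu-1}|y_p-y_{p'}|,
\]
so condition (b) holds for small $c_1$. Let $G_0$ be the baseline given by that lemma. Since $G_1'$ is bounded, \eqref{eq:g} and \eqref{eq:e} yield
\[
|G_0(y_p)-G_1(y_p+e_p)|\le C\delta\sum_{p'}|s_p-s_{p'}|\,\mathbf 1\{|y_p-y_{p'}|\le3u\}.
\]
The left side is the difference between the cumulative failure probabilities under $(a_0,G_0)$ and $(a_0+\delta,G_1)$. Each cumulative probability enters two cells, so $t_i\le\sum_j|G_0(y_{ij})-G_1(y_{ij}+e_i)|$. By \eqref{eq:Z} and \eqref{eq:budget},
\[
\sum_i\pi_it_i\le C\delta Z(a_0)\le C\delta uRL^2=Cc_1\eps\le\eps
\]
for small $c_1$. Lemma~\ref{lem:twopoint}(a) completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:exact}}

The set $E$ of Lemma~\ref{lem:typical} has measure at least $|A|/2$ and does not depend on the group sizes. Let $a_0\in E$ and $\delta\le\min\{|A|/4,\,c_0/(\kappa\Lambda)\}$. Since $\nu=1$, condition (b) of Lemma~\ref{lem:deform} holds for every $u\in(0,1]$, by \eqref{eq:e} and \eqref{eq:sep}. Choose $3u$ smaller than every gap between the points $y_p(a_0)$. Then \eqref{eq:g} gives $g(y_p)=e_p$ for all $p$, so the cell probabilities agree. Also $\|G_0-G_1\|_\infty\le\delta\|G_1'\|_\infty$. \qed

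\subsection*{Proof of Proposition \ref{prop:geom}}

Let the progression be $x_0+d\mathbb Z$, and consider all points $x_0+jd+m(a_0,s_i)$, $j\in\mathbb Z$, with labels $e_i$. They are distinct except for countably many $a_0$. Put $u=(\eps d/R)^{1/(\nu+1)}\le1$ and $\delta=c_1u^\nu$. Lemma~\ref{lem:deform}(a) gives a function $g$ of period $d$, which therefore takes a single value $\tilde e_i$ at all points of group $i$. Under $(a_0,G_0)$, the cell probabilities of that group are those of a shifted normal distribution. Hence $t_i\le C|\tilde e_i-e_i|$, and \eqref{eq:g} and \eqref{eq:e} give $\sum_i\pi_it_i\le C\delta Z'(a_0)$, where
\[
Z'(a_0)=\sum_i\pi_i\sum_k|s_i-s_k|\,\mathbf 1\Big\{\operatorname{dist}\big(m(a_0,s_i)-m(a_0,s_k),\,d\mathbb Z\big)\le3u\Big\}.
\]
As $a_0$ varies over $A$, each difference $m(a_0,s_i)-m(a_0,s_k)$ ranges over an interval of length at most $\kappa|A|$. At most $C/d$ multiples of $d$ lie within $3u$ of that interval. By \eqref{eq:small}, the mean of $Z'$ over $A$ is at most $CuR/d$. By Markov's inequality, after enlarging $C$, we have $Z'\le CuR/d$ on a subset of $A'$ of measure at least $|A|/2$. There $\sum_i\pi_it_i\le Cc_1\eps$, and Lemma~\ref{lem:twopoint}(a) applies for small $c_1$. \qed

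\subsection*{Proof of Lemma \ref{lem:match}}

We first choose the inspections. Let $D=m(a_0,s_*+h)-m(a_0,s_*)$. By \eqref{eq:m}, $0<D\le a_+h=\ell^2w/2$. Hence $t=\lceil D/w+1/2\rceil$ belongs to $\{1,\dots,\ell^2\}$, and
\[
\zeta=tw-D\in[w/2,\,3w/2).
\]
Write $t=j'\ell-j$ with $1\le j'\le\ell$ and $0\le j<\ell$. This defines $x$ and $z$, with $z-x=tw$. For $0\le i,k\le n$ put
\[
H_i=m(a_0,s_i^+)-m(a_0,s_0^+),\qquad Q_k=m(a_0,s_0^-)-m(a_0,s_k^-).
\]
Both sequences start at zero. The increments of $H$ lie in $[\lambda V,a_+V]$, and those of $Q$ lie in $[\lambda v,a_+v]$. For a pair $(i,k)$, the quantity in the statement equals $\zeta-H_i-Q_k$.

Next we choose the high groups. Let $i_0$ be the largest index with $H_{i_0}\le\zeta$. Since $H_n\ge n\lambda V=3w/2$, we have $i_0<n$. Moreover, $(i_0+1)a_+V\ge H_{i_0+1}>w/2$, so $i_0+1>\lambda n/(3a_+)$. As $\lambda\le a_+$, it follows that $i_0+1\ge J_0\ge J$. We take the $J$ indices $i=i_0-J+1,\dots,i_0$. Each satisfies
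\[
0\le\zeta-H_i<H_{i_0+1}-H_i\le Ja_+V=n\lambda v\le Q_n.
\]

Finally, for each such $i$, let $k(i)$ be the largest index with $Q_k\le\zeta-H_i$. Then $k(i)<n$ and $0\le\zeta-H_i-Q_{k(i)}<a_+v=u$. If $J\ge2$, then $J\le\lambda^2n/(3a_+^2)$, and so $u=Ja_+^2V/(\lambda n)\le\lambda V/3$. Distinct $H_i$ differ by at least $\lambda V>u$, so the indices $k(i)$ are distinct. \qed

\subsection*{Proof of Theorem \ref{thm:upper}}

\emph{Sampling error and contamination.} The nodes $z_{bl}$ have spacing $u$, and $y_b$ lies between the first two. Hence $\sum_l|c_{bl}|$ is bounded in terms of $\nu$ alone. Let $T$ be any of $S_0$, $S_1$ and $S$, and let $\bar T$ be its mean under $(a,G)$ without contamination. Since $K\ge2n$, every group has $K_i\ge K/(4n)$, and therefore $\sum_i\eps_i\le4n\eps$. Contamination changes each cumulative probability of group $i$ by at most $\eps_i$, and the $2J$ groups in $T$ are distinct. Under every law in $\Pc(a,G)$ we thus have
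\[
|E\,T-\bar T|\le\frac{Cn\eps}J,\qquad\operatorname{Var}T\le\frac{Cn}{JK}\le C\Big(\frac{n\eps}J\Big)^2,
\]
where the last step uses $J\le n$ and $\eps^2\ge1/K$. By Chebyshev's inequality, we can fix $C_1$, depending only on $\nu$ and $\gamma$, such that
\begin{equation}\label{eq:dev}
\Pr\big(|T-\bar T|>\eta\big)\le\gamma/2,\qquad\eta=C_1n\eps/J.
\end{equation}

\emph{Level.} Let $a=a_0$. If $\nu=1$, then $z_{b1}<y_b\le z_{b0}$ and the monotonicity of $G$ give $\bar S_0\le0\le\bar S_1$. If $\nu\ge2$, the remainder formula for Lagrange interpolation gives, for every $G\in\G_\nu$ and every real $e$,
\begin{equation}\label{eq:lagr}
\Big|G(y_b+e)-\sum_lc_{bl}G(z_{bl}+e)\Big|\le\frac M{\nu!}\prod_{l=0}^{\nu-1}|y_b-z_{bl}|\le Mu^\nu,
\end{equation}
because $|y_b-z_{bl}|\le(l+1)u$. Taking $e=0$ gives $|\bar S|\le Mu^\nu$. In both cases, \eqref{eq:dev} shows that the level is at most $\gamma$.

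\emph{Power.} Let $a\in A$ and $G\in\N$. Let $e_b^+$ and $e_b^-$ be the values of $m(a,s)-m(a_0,s)$ at $s=s_{i_b}^+$ and $s=s_{k_b}^-$. These ceilings differ by at least $h$. By \eqref{eq:m}, $e_b^+-e_b^-$ has the sign of $a-a_0$ and absolute value at least $\tau h|a-a_0|$. All the numbers $y_b+e_b^\pm$ lie in a fixed bounded interval, on which $G'$ is bounded below uniformly over $\N$. Hence
\[
\Theta=\frac1J\sum_b\big[G(y_b+e_b^+)-G(y_b+e_b^-)\big]
\]
satisfies $|\Theta|\ge ch|a-a_0|$. The uncontaminated means of $X_b$ and $Y_{bl}$ are $G(y_b+e_b^+)$ and $G(z_{bl}+e_b^-)$. Therefore $|\bar T-\Theta|\le Cu^\nu$, by \eqref{eq:lagr} with $e=e_b^-$ if $\nu\ge2$, and by the boundedness of $G'$ if $\nu=1$. By \eqref{eq:dev}, the test rejects with probability at least $1-\gamma$ once $|a-a_0|\ge C(u^\nu+\eta)/h$. Since $n\asymp R$ and $\ell\asymp L$, \eqref{eq:steps} shows that it is enough to have
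\begin{equation}\label{eq:tradeoff}
|a-a_0|\ge\frac Ch\bigg[\Big(\frac{Jh}{N^2}\Big)^\nu+\frac{\eps R}J\bigg].
\end{equation}

\emph{Choice of $J$ and $h$.} If $\eps R\le N^{-2\nu}$, take $J=1$ and $h=h_0(\eps R)^{1/\nu}N^2\le h_0$. The right side of \eqref{eq:tradeoff} is then at most $C(\eps R)^{1-1/\nu}/N^2$.

Otherwise, let $J^*=(\eps RN^{2\nu})^{1/(\nu+1)}>1$, and take $h=h_0$ and $J=\min(\lfloor J^*\rfloor,J_0)$. Since $J_0\asymp R$, the right side of \eqref{eq:tradeoff} is at most
\[
C\bigg[\Big(\frac{J^*}{N^2}\Big)^\nu+\frac{\eps R}{J^*}+\eps\bigg]=C\bigg[2\Big(\frac\eps{RL^2}\Big)^{\nu/(\nu+1)}+\eps\bigg].
\]
In both cases it is at most $C\Psi$, and the choice does not depend on $a_0$. \qed

\subsection*{Proof of Theorem \ref{thm:fixedR}}

In this proof, constants may depend on $R$. For any $\beta>0$,
\[
\big(\beta/L^2\big)^{\nu/(\nu+1)}=\beta^{1/(\nu+1)}\big(\beta^{1-1/\nu}/L^2\big)^{\nu/(\nu+1)}\le\beta+\beta^{1-1/\nu}/L^2.
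\]
For $\eps\ge K^{-1/2}$, the result therefore follows from Theorem~\ref{thm:main}. Now let $\eps<\beta:=K^{-1/2}$. The upper bound follows because $\rho^*$ is nondecreasing in $\eps$, and Lemma~\ref{lem:param} gives $\rho^*\ge c\beta$. It remains to prove $\rho^*\ge c\beta^{1-1/\nu}/L^2$. We may assume that $h:=\beta^{1/\nu}L^2\le1$, since otherwise $\beta^{1-1/\nu}/L^2<\beta$.

Fix a design, a point $a_0\in E$ and $G_1\in\N$, and put
\[
\delta=c_1\beta^{1-1/\nu}/L^2=c_1h^{\nu-1}L^{-2\nu},\qquad u=h/(4\Lambda)\le1.
\]
Divide the ordered ceilings into blocks by cutting at every gap longer than $h$. Let $\tilde e_i$ be the value of $e_k$ at the lowest ceiling $s_k$ in the block of $s_i$. By \eqref{eq:e},
\begin{equation}\label{eq:block}
|\tilde e_i-e_i|\le\kappa\delta Rh=\kappa Rc_1K^{-1/2}.
\end{equation}
Give the point $y_p=y_{ij}(a_0)$ the label $\tilde e_p=\tilde e_i\in[0,\delta]$. Points from the same block have equal labels. If $p$ and $p'$ come from different blocks, then $|s_p-s_{p'}|>h$, so \eqref{eq:sep} gives $|y_p-y_{p'}|>h/\Lambda>3u$. For such points we also have
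\[
|\tilde e_p-\tilde e_{p'}|\le\kappa\delta\big(|s_p-s_{p'}|+2Rh\big)\le3R\kappa\delta\Lambda|y_p-y_{p'}|\le Cc_1u^{\nu-1}|y_p-y_{p'}|,
\]
because $\Lambda\asymp L^2$. For small $c_1$, Lemma~\ref{lem:deform}(b) applies to these labels, and the right side of \eqref{eq:g} is zero. We obtain $G_0\in\G$ with $G_0(y_p)=G_1(y_p+\tilde e_p)$ for all $p$. By \eqref{eq:block} and Lemma~\ref{lem:twopoint}(b), $\rho(\xi,a_0)\ge\delta$ when $c_1$ is small enough. \qed

\subsection*{Proof of Theorem \ref{thm:two}}

Call the numbers $\ln(IT_k/IT_j)$ \emph{cuts}, and note that
\[
y_{2j}(a)-y_{1k}(a)=\Delta(a)-\ln(IT_k/IT_j).
\]
Suppose that $\Delta(a)$ and $\Delta(a')$ lie in the interior of the same piece of $B$. Then the points $y_p(a)$ are distinct and have the same order as the points $y_p(a')$. For any $G_1\in\N$, the values $G_1(y_p(a'))\in(0,1)$ therefore increase with $y_p(a)$. They can be interpolated at the points $y_p(a)$ by a continuous distribution function $G_0$, and the cell probabilities then agree.

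Conversely, suppose that $\Delta(a)<\ln(IT_k/IT_j)<\Delta(a')$. Then $F_2(IT_j)\le F_1(IT_k)$ under $(a,G_0)$ for every $G_0$. Under $(a',G_1)$ we have $F_2(IT_j)>F_1(IT_k)$, since $G_1$ is strictly increasing. So the cell probabilities differ. The case $\Delta(a')<\ln(IT_k/IT_j)<\Delta(a)$ is the same with the inequalities reversed. This proves the first claim.

Now assume $B_+\le2B_-$. Join two inspections by an edge when their logarithmic times differ by a number in $(B_-,B_+)$. This graph has no triangle, since the longest side of a triangle would exceed $2B_-\ge B_+$. By the theorem of \cite{mantel1907}, a triangle-free graph on $L$ vertices has at most $\lfloor L^2/4\rfloor$ edges. Hence $B$ is cut into at most $\lfloor L^2/4\rfloor+1$ pieces, and the ambiguity is at least $\omega$.

For the schedule in the statement, the differences between the second and the first set of times are $B_-+(k\lfloor L/2\rfloor+j+1)\omega$. They run through $B_-+t\omega$ for $t=1,\dots,\lfloor L/2\rfloor\lceil L/2\rceil$. Since $\lfloor L/2\rfloor\lceil L/2\rceil=\lfloor L^2/4\rfloor$, every piece has length at most $\omega$. \qed

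\end{document}
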